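# GoBack: The Minimax Cost of Globally Optimal Safe Robot Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning algorithms usually promise the best policy in a "safely reachable" set, which need not contain the global optimum. GoSafe enlarges this set by choosing the initial condition of each experiment. We ask how much this freedom can achieve and what it costs. We show that every policy that keeps a margin $\gamma$ to the constraints and ends in the region of a known backup controller can be certified without a single failure, by exploring its trajectory backward. For $s$-Hölder dynamics with $n$ states and inputs in total, the minimax number of experiments is $\Theta(\gamma^{-\max\{(n-1)/s,\;n/(s+1)\}})$, up to one logarithm at $s=n-1$. This rate does not depend on the number of policy parameters, and switching to learned backup policies cannot improve the exponent. We also show that GoSafe itself is globally optimal under a condition on where the optimal trajectory ends, whatever its transient.

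## I. Introduction

A robot that learns on hardware has to respect its constraints before it knows its dynamics. SafeOpt [1], [2] does so by moving in small steps from a safe policy, which confines it to one safe region of the policy space. GoSafe, by Baumann et al. [3], gives the learner two further abilities. It may reset the system to a state of its choice, and it may interrupt an experiment with a backup policy. GoSafe provably finds the global optimum if the whole optimal trajectory stays inside the region that the algorithm eventually certifies [3, Cor. 1]. Its successor GoSafeOpt [4] keeps the interruptions and drops the resets, because exploring initial conditions scales badly with the state dimension.

This leaves a basic question. *What does the choice of initial conditions make learnable, and how many experiments does that take?*

The answer starts from a simple fact. The tail of a safe trajectory is at least as safe as the whole. A trajectory that ends where a backup controller is available is therefore a path of safe initial conditions, leading from known territory back to the nominal initial state. The learner can follow this path even if the policy is surrounded by unsafe ones. The difficulty is that the path is unknown.

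**Contributions.** We propose GoBack, which repeatedly executes the longest certifiable tail of an optimistic plan. It never fails, and it certifies all policies with margin $\gamma$ without any connectedness or reachability condition. It needs $O(\gamma^{-\kappa})$ experiments, where

$$\kappa=\max\Big\{\frac{n-1}{s},\ \frac{n}{s+1}\Big\},\tag{1}$$

with an extra logarithm at $s=n-1$. We prove a matching lower bound for all learners that use resets and a bounded number of interruptions per experiment. Without resets, the problem is unsolvable. Finally, we replace the implicit condition in the optimality guarantee of GoSafe by an explicit one.

**Related work.** Most optimality guarantees in safe learning are relative to a restricted set of policies. This is a reachable set in [1]–[3], [5], a discoverable set in [4], and a connected component in [6], [7]. Regret bounds based on a conservative prior policy are given in [8] for constraints on expected cost. These works treat stochastic noise. We treat deterministic dynamics with bounded measurement errors and obtain an unrestricted comparison class with a sharp rate.

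Several methods choose where to start experiments. The algorithm of [9] expands level sets of a given Lyapunov function. Ahmadi et al. [10] choose safe initial states and count trajectories for linear systems. Closest to our setting, Choi et al. [11] grow the backward reachable set of a backup region for Lipschitz dynamics. They prove safety, but neither completeness nor a bound on the number of experiments. Working backward from a goal is an established idea [12]–[14], and the safety of tails is used in [4] to collect backup policies. The principle that an optimistic plan is either accurate or informative appears, for example, in [6].

Our count of experiments is an eluder argument [15]. Such bounds are known for Hölder classes [16], [17]. The version proved here measures time along curves and loses no logarithm. One of its steps uses the determinant argument for barycentric spanners [18].

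## II. Problem Setting

We consider an unknown system

$$\dot x=z(x,u),\qquad x\in\mathbb R^\ell,\quad u\in[-1,1]^m,$$

with $\ell\ge2$, $m\ge0$, and $n=\ell+m$. Inputs come from policies $u=\pi(x;a)$ that are $L_\pi$-Lipschitz in $x$. The parameter set $\mathcal A$ is arbitrary and may be infinite-dimensional. The case $m=0$ describes a single closed loop whose safety is to be verified. A state is safe if $\bar g(x)\ge0$, where $\bar g$ is known and 1-Lipschitz. Several constraints can be combined by taking their minimum, and Sec. IV-C treats unknown $\bar g$.

Write $s=r+\alpha\ge1$ with $r\in\mathbb N_0$ and $\alpha\in(0,1]$. Let $\|h\|_s$ be the maximum of $\sup\|D^jh\|$ for $0\le j\le r$ and of the $\alpha$-Hölder constant of $D^rh$, in Euclidean operator norms. Then $h$ is $\|h\|_s$-Lipschitz, and $s=1$ corresponds to the Lipschitz dynamics of [3].

**Assumption 1.** We have $\|z\|_s\le B$ on $\mathbb R^n$, with $s$ and $B$ known.

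**Assumption 2.** We know a closed set $\mathcal X_{\rm b}$ and a backup controller that keeps the system safe forever from every state in $\mathcal X_{\rm b}$. The nominal initial state $x_0$ has distance $D>0$ from $\mathcal X_{\rm b}$.

A typical $\mathcal X_{\rm b}$ is a small neighborhood of the set point. Given a horizon $T$, the *margin* of a trajectory $\xi:[0,T]\to\mathbb R^\ell$ is

$$\operatorname{mar}(\xi)=\min\Big\{\min_{t\le T}\bar g(\xi(t)),\ \operatorname{dist}\big(\xi(T),\mathbb R^\ell\setminus\mathcal X_{\rm b}\big)\Big\}.$$

It is 1-Lipschitz in the supremum norm. Let $\xi_a$ be the true trajectory of policy $a$ from $x_0$, and define

$$\mathcal A_\gamma=\{a:\operatorname{mar}(\xi_a)\ge\gamma\},\qquad \mathcal A_+=\{a:\operatorname{mar}(\xi_a)>0\}.$$

In an *experiment*, the learner requests an initial state and applies policies from $\mathcal A$. It may switch between them at most $J$ times, depending on what it observes. GoSafe uses $J=1$. Inside $\mathcal X_{\rm b}$, the learner may also hand over to the backup controller. The experiment is safe if $\bar g(x(t))\ge0$ for all $t\ge0$.

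Experiments have a precision $\sigma\ge0$. The actual initial state is within $\sigma$ of the requested one. The learner receives data $(\tilde p,\tilde v)$ with $|z(\tilde p)-\tilde v|\le\sigma$, and every pair $p=(x,u)$ visited up to and including the handover is within $\sigma$ of some $\tilde p$. Exact continuous monitoring is the case $\sigma=0$.

A learner *succeeds* if all its experiments are safe and it stops with a set $\hat{\mathcal A}$ such that

$$\mathcal A_\gamma\subseteq\hat{\mathcal A}\subseteq\mathcal A_+ .\tag{2}$$

After that, maximizing a reward $f(a,x_0)$ over $\hat{\mathcal A}$ involves no further risk. Throughout, $0<\gamma\le1/2$, and the constants $c,C>0$ depend only on $\ell,m,s,B,L_\pi,T,D$.

## III. Preliminaries

We recall what is needed from GoSafe and two facts from analysis.

**GoSafe.** The following setting of [3] is used only in Theorem 4. The set $\mathcal A$ is finite, and trajectories stay in a bounded set $\mathcal X$. States are rounded to a finite grid $\mathcal X_\mu\ni x_0$ with $\|x-[x]_\mu\|_1\le\mu$. The constraint function

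$$g(a,x)=\inf_{t\ge0}\bar g(x(t)),\qquad x(0)=x,\quad u=\pi(\cdot\,;a),$$

is assumed to be Lipschitz, with constant $L_{\rm x}$ in $x$ for the 1-norm.

From a safe seed $S_0$ and a tolerance $\epsilon$, a reachability operator generates a set $\bar R_\epsilon(S_0)\subseteq\mathcal A\times\mathcal X_\mu$ that contains $S_0$. Call a grid state *covered* if it occurs in a pair of this set. A covered state $x$ is on the *border* if $[x']_\mu$ is not covered for some $x'\in\mathcal X$ with $\|x-x'\|_1<2\mu$. As a fixed point of the operator, $\bar R_\epsilon(S_0)$ has two properties.

- **(R1)** If it contains $(a,x)$, and $x'\in\mathcal X_\mu$ satisfies $g(a,x)\ge\epsilon+L_{\rm x}(\|x-x'\|_1+\mu)$, then it contains $(a,x')$.
- **(R2)** If $x$ is covered and the rounded trajectory of $a$ from $x$ never meets the border, then it contains $(a,x)$.

Suppose that reward and constraints have a known norm bound in a reproducing kernel Hilbert space and that the noise is sub-Gaussian. Then, with high probability, GoSafe is safe and finds an $\epsilon$-optimal policy among those with $(a,x_0)\in\bar R_\epsilon(S_0)$ [3, Thms. 1 and 2].

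**Directional derivatives.** A symmetric multilinear form on Euclidean space attains its norm on the diagonal [19]. Hence, for scalar $h$, there is a unit vector $v$ with $|\partial_v^jh(p)|=\|D^jh(p)\|$.

**Sublevel sets.** If $\varphi$ is $C^j$ on an interval, $j\ge1$, and $|\varphi^{(j)}|\ge A>0$ there, then the Lebesgue measure of its sublevel sets satisfies [20]

$$\big|\{|\varphi|\le t\}\big|\le C_j\,(t/A)^{1/j}.\tag{3}$$

## IV. Globally Safe Optimization by Backward Exploration

We first describe the algorithm, then state the guarantees, and finally discuss its use in practice.

### A. Backward Exploration Framework

GoBack looks for a policy that has margin $\gamma$ under some model consistent with the data. It follows the predicted trajectory backward from its end and adds up the model uncertainty along the way. The experiment starts where this sum reaches a fixed budget. The budget is small enough to make the experiment safe, and spending all of it makes the experiment informative.

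**Set definitions.** Before experiment $k$, let $\mathcal Z_k$ contain all $z'$ with $\|z'\|_s\le B$ and $|z'(\tilde p)-\tilde v|\le\sigma$ for all data so far. It contains $z$. The width

$$w_k(p)=\sup_{z',z''\in\mathcal Z_k}|z'(p)-z''(p)|$$

is $2B$-Lipschitz and at most $2B$. A *plan* is a pair $(a,z')\in\mathcal A\times\mathcal Z_k$ whose predicted trajectory $\xi$ from $x_0$ has margin at least $\gamma$. Its remaining uncertainty at time $\tau$ is

$$U_k(\tau)=\int_\tau^Tw_k\big(\xi(t),\pi(\xi(t);a)\big)\,dt .$$

Let $L=B(1+L_\pi)$ and $\theta=\gamma e^{-LT}/4$. A plan is *open* if $U_k(0)>\theta$.

**Algorithm 1 (GoBack).** For $k=1,2,\dots$:

1. If no plan is open, return the set $\hat{\mathcal A}$ of policies that belong to some plan.
2. Choose any open plan $(a,z')$, with trajectory $\xi$, and the smallest $\tau_k$ with $U_k(\tau_k)=\theta$.
3. Reset to $\xi(\tau_k)$, apply $a$ for time $T-\tau_k$, and hand over to the backup controller.
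4. Add the measurements to the data.

The algorithm never switches between policies of $\mathcal A$, so it has $J=0$.

### B. Theoretical Guarantees

We state the results here and explain the ideas. Complete proofs are in the appendix.

**Theorem 1.** Under Assumptions 1 and 2 and for $\sigma\le\theta$, every experiment of GoBack is safe.

The reason is that the true state stays within $\gamma/2$ of the plan. The main result is that the algorithm also finds every policy with margin $\gamma$, at the rate (1).

**Theorem 2.** Under Assumptions 1 and 2 and for $\sigma\le c\gamma$, GoBack succeeds after $N$ experiments, where

$$N\le C\cdot\begin{cases}\gamma^{-(n-1)/s}&\text{if }s<n-1,\\ \gamma^{-1}\log(1/\gamma)&\text{if }s=n-1,\\ \gamma^{-n/(s+1)}&\text{if }s>n-1.\end{cases}$$

**Corollary 1.** Let $f(a,x_0)=F(a,\xi_a)$, where $F$ is known, bounded, and 1-Lipschitz in the trajectory for the supremum norm. If $\mathcal A_\gamma\neq\varnothing$, then the same experiments yield $\hat a\in\mathcal A_+$ with $f(\hat a,x_0)\ge\sup_{a\in\mathcal A_\gamma}f(a,x_0)-\gamma$.

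The two exponents have different origins. It takes $\gamma^{-(n-1)/s}$ curves to fill an $n$-dimensional region at the spacing $\gamma^{1/s}$, which determines $z$ to accuracy $\gamma$. On the other hand, an unvisited cube of side $\eta$ can hide a drift of size $\eta^s$, which displaces a trajectory by $\eta^{s+1}$. This matters once $\eta\approx\gamma^{1/(s+1)}$, and there are $\gamma^{-n/(s+1)}$ such cubes. Both costs are unavoidable.

**Theorem 3.** For all $\ell\ge2$, $m\ge0$, and $s\ge1$, there is a $B$ with the following property. For every $\gamma\le1/20$, there is a problem with finite $\mathcal A$, $L_\pi=1$, $T=5$, $D=4$, and $\sigma=0$, together with finitely many systems that satisfy Assumptions 1 and 2, such that:

1. Every randomized learner that succeeds with probability at least $1-\delta$ on each system has, on one of them,
$$\mathbb E[N]\ge\frac{1-2\delta}{4(J+1)}\,(20\gamma)^{-\kappa}.$$
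2. No learner that starts only at $x_0$ or in $\mathcal X_{\rm b}$ succeeds with probability above $1/2$ on each system.

Thus, in the worst case, the resets of GoSafe are indispensable, while its interruptions do not change the exponent. The case $m=0$ isolates the price of safety. One experiment from $x_0$ would settle whether the policy is safe, yet a learner that must not fail needs of order $\gamma^{-\kappa}$.

The constraint in Theorem 3 consists of two walls with many small holes. The exponential dependence on the state dimension remains for a single joint limit.

**Proposition 1.** Let $\ell\ge3$, $m=0$, $\gamma\le1/4$, and $\bar g(x)=1-|x_\ell|$. For suitable $B$, $T$, $x_0$, and $\mathcal X_{\rm b}$ independent of $\gamma$, success with probability $1-\delta$ requires $\mathbb E[N]\ge(1-2\delta)(4\gamma)^{-(\ell-2)/s}$ in the worst case.

Finally, the backward mechanism is already present in GoSafe.

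**Theorem 4.** In the setting of Sec. III, let $(a_0,x_0)\in S_0$ with $g(a_0,x_0)>0$. Let $\mathcal U$ be the path component of $x_0$ in $\{x\in\mathcal X:g(a_0,x)>0\}$. Suppose that $g(a,x_0)>0$ and that the trajectory of $a$ from $x_0$ converges to a compact set $\Lambda\subseteq\mathcal U$ that is Lyapunov stable under $a$. Then $(a,x_0)\in\bar R_\epsilon(S_0)$ for all sufficiently small $\epsilon$ and $\mu$.

In particular, suppose that the seed policy and the optimal policy both steer $x_0$ to the same set point in $\mathcal X$ with $g>0$, and that this point is stable under the optimal policy. The set point then lies in $\mathcal U$, because $g(a_0,\cdot)$ does not decrease along the seed trajectory. Under the assumptions of [3], the unmodified GoSafe algorithm is therefore globally $\epsilon$-optimal for small $\epsilon$ and $\mu$. The optimal transient may pass through states where the seed policy fails.

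### C. Practical Implementation

**Unknown constraints.** As in [3], the constraint may have to be learned as well.

**Proposition 2.** Let $\bar g$ be unknown with $\|\bar g\|_s\le1$, and let it be measured with error at most $\sigma$ at the sampled states. Then Theorem 2 holds for a variant of GoBack, with $C\gamma^{-\ell/s}$ added to the bound. For $m\ge1$, the order is unchanged.

**Unknown rewards.** If $f$ can only be measured, any unconstrained optimizer can be run safely on $\hat{\mathcal A}$.

**Sampling.** Theorem 2 tolerates sampling intervals, reset errors, and state and velocity errors of order $\gamma$. By Theorem 3, exact measurements would not improve the exponent.

**Computation.** Finding an open plan is a nonconvex problem over a function class, and we make no claim about computation time. The constant $C$ grows exponentially in $LT$.

## V. Evaluation

Our evaluation is analytical, and we report no hardware experiments.

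**Exponents.** The Furuta pendulum of [3] has $\ell=4$ and $m=1$. For these dimensions, $\kappa$ takes the following values.

| Smoothness $s$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| One policy ($n=4$) | 3 | 3/2 | 1 | 4/5 | 2/3 |
| Any policy class ($n=5$) | 4 | 2 | 4/3 | 1 | 5/6 |

For Lipschitz dynamics, certifying an arbitrary policy class thus costs only a factor $1/\gamma$ more than verifying one policy.

**Unstable policies.** Suppose that some policy yields $\dot x=x$ in the unit ball, and let $\bar g(x)=1-|x|$. For this policy, $g(a,0)=1$ and $g(a,x)\le0$ for all $x\ne0$. One destabilizing candidate can therefore violate the Lipschitz assumption on $g$ made in [3]. Theorems 1 and 2 need no regularity of $g$ and cover this case.

## VI. Conclusions

The choice of initial conditions makes safe policy search global. Every policy that reaches the backup region with a margin can be certified, and the number of experiments has the exponent (1), with a transition at smoothness $s=n-1$. At this one value, a logarithmic gap between our bounds remains. Stochastic dynamics and restricted sets of reset states are not covered.

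## References

[1] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," ICML, 2015.

[2] F. Berkenkamp, A. Krause, and A. P. Schoellig, "Bayesian optimization with safety constraints: Safe and automatic parameter tuning in robotics," arXiv:1602.04450.

[3] D. Baumann, A. Marco, M. Turchetta, and S. Trimpe, "GoSafe: Globally optimal safe robot learning," ICRA, 2021. Extended version: arXiv:2105.13281.

[4] B. Sukhija, M. Turchetta, D. Lindner, A. Krause, S. Trimpe, and D. Baumann, "GoSafeOpt: Scalable safe exploration for global optimization of dynamical systems," *Artificial Intelligence*, 2023.

[5] Y. As, B. Sukhija, L. Treven, C. Sferrazza, S. Coros, and A. Krause, "ActSafe: Active exploration with safety constraints for reinforcement learning," ICLR, 2025.

[6] M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650.

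[7] L. Vignola et al., "Sampling-based safe reinforcement learning," arXiv:2605.19469.

[8] M. Wendl et al., "Safe exploration via policy priors," arXiv:2601.19612.

[9] F. Berkenkamp, M. Turchetta, A. P. Schoellig, and A. Krause, "Safe model-based reinforcement learning with stability guarantees," NeurIPS, 2017.

[10] A. A. Ahmadi, A. Chaudhry, V. Sindhwani, and S. Tu, "Safely learning dynamical systems," arXiv:2305.12284.

[11] J. J. Choi, C. A. Strong, K. Sreenath, N. Cho, and C. J. Tomlin, "Data-driven Hamiltonian for direct construction of safe set from trajectory data," arXiv:2504.03233.

[12] R. Tedrake, I. R. Manchester, M. Tobenkin, and J. W. Roberts, "LQR-trees: Feedback motion planning via sums-of-squares verification," *Int. J. Robotics Research*, 2010.

[13] C. Florensa, D. Held, M. Wulfmeier, M. Zhang, and P. Abbeel, "Reverse curriculum generation for reinforcement learning," CoRL, 2017.

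[14] B. Thananjeyan et al., "ABC-LMPC: Safe sample-based learning MPC for stochastic nonlinear dynamical systems with adjustable boundary conditions," arXiv:2003.01410.

[15] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," NeurIPS, 2013.

[16] J. A. Grant and D. S. Leslie, "On Thompson sampling for smoother-than-Lipschitz bandits," arXiv:2001.02323.

[17] D. Maran, A. M. Metelli, M. Papini, and M. Restelli, "No-regret reinforcement learning in smooth MDPs," arXiv:2402.03792.

[18] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," STOC, 2004.

[19] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Mathematica*, vol. 7, 1938.

[20] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, 1999.

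## Appendix

We parameterize experiment $k$ by the time $t\in[\tau_k,T]$ of its plan. Its state is $x_k(t)$, and $p_k(t)=(x_k(t),\pi(x_k(t);a))$. We write

$$I_k=\int_{\tau_k}^Tw_k(p_k(t))\,dt,\qquad \nu_k(E)=\big|\{t\in[\tau_k,T]:p_k(t)\in E\}\big|$$

for the uncertainty it encounters and the time it spends in a set $E$.

### A. Extended Proof of Theorem 1

We begin by comparing an experiment with its plan.

**Lemma 1.** For all $t\in[\tau_k,T]$, we have $|x_k(t)-\xi(t)|\le e^{LT}(\sigma+\min\{\theta,I_k\})$.

*Proof.* Let $Z$ and $Z'$ be the closed-loop vector fields of $z$ and $z'$ under $a$, and let $W(x)=w_k(x,\pi(x;a))$. Both fields are $L$-Lipschitz, and $|Z-Z'|\le W$. Inserting either $Z(\xi)$ or $Z'(x_k)$ gives

$$|Z(x_k)-Z'(\xi)|\le L|x_k-\xi|+\min\{W(\xi),W(x_k)\}.$$

The integrals of $W(\xi)$ and $W(x_k)$ over $[\tau_k,T]$ are $\theta$ and $I_k$, and the initial error is at most $\sigma$. Gronwall's inequality gives the claim. ∎

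For $\sigma\le\theta$, the deviation is at most $2\theta e^{LT}=\gamma/2$. Since the plan has margin $\gamma$, the state is safe on $[\tau_k,T]$ and $x_k(T)\in\mathcal X_{\rm b}$. Assumption 2 covers all later times, which proves Theorem 1. ∎

### B. Extended Proof of Theorem 2 and Corollary 1

We first check the output.

**Lemma 2.** If GoBack stops, then (2) holds, and every plan $(a,z')$ predicts $\xi_a$ to within $\gamma/4$.

*Proof.* If $a\in\mathcal A_\gamma$, then $(a,z)$ is a plan, so $a\in\hat{\mathcal A}$. At termination, every plan has $U_k(0)\le\theta$. The estimate in Lemma 1, started at time $0$ without initial error, gives $\sup_t|\xi_a(t)-\xi(t)|\le\gamma/4$. Hence $\operatorname{mar}(\xi_a)\ge3\gamma/4$. ∎

It remains to count experiments. Each one encounters uncertainty of order $\gamma$, and none lingers in a small set.

**Lemma 3.** For $\sigma\le c\gamma$, there is a constant $c_1>0$ such that $I_k\ge c_1\gamma$. Moreover, $\nu_k(Q)\le C(\operatorname{diam}Q+\gamma)$ for every cube $Q$.

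*Proof.* The function $W$ is $2L$-Lipschitz. With $C_1=1+2LTe^{LT}$, Lemma 1 gives

$$\theta\le I_k+2LT\,e^{LT}(\sigma+I_k)\le C_1(I_k+\sigma).$$

If $\sigma\le\theta/(2C_1)$, then $I_k\ge\theta/(2C_1)=:c_1\gamma$.

For the second claim, note that $|\ddot\xi|\le L|\dot\xi|$ almost everywhere. Therefore

$$|\dot\xi(t)-\dot\xi(t')|\le\big(e^{L|t-t'|}-1\big)|\dot\xi(t')|\qquad\text{for all }t,t'.$$

The plan travels from $x_0$ to $\mathcal X_{\rm b}$, so its speed is at least $D/T$ somewhere and at least $v_0=De^{-LT}/T$ everywhere. Split $[0,T]$ into $\lceil3LT\rceil$ intervals of length at most $1/(3L)$. On each of them, $\xi$ advances at rate at least $v_0/2$ in the direction of its velocity at the left endpoint. Thus $\xi$ spends time at most $2\lceil3LT\rceil\rho/v_0$ in any set of diameter $\rho$. While $p_k(t)\in Q$, Lemma 1 confines $\xi(t)$ to a set of diameter at most $\operatorname{diam}Q+\gamma$. ∎

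The next lemma is the core of the proof. It bounds how often ($\beta=0$) and for how long ($\beta=1$) experiments can meet a given level of uncertainty. Let $M=\binom{n+r}{r}$ and $c_0=1/(4M+1)$.

**Lemma 4.** Let $0<\lambda\le1$ and $\beta\in\{0,1\}$. Let $E_1,\dots,E_N$ be Borel subsets of a cube of side $R$ in $\mathbb R^n$, $n\ge2$. Let $\nu_1,\dots,\nu_N$ be measures with $\nu_k(Q)\le(\operatorname{diam}Q+\lambda)^\beta$ for all cubes $Q$. Suppose that for every $k$ and every $p\in E_k$ there is a scalar function $h$ with

$$\|h\|_s\le1,\qquad|h(p)|\ge\lambda,\qquad|h|\le c_0\lambda\ \text{ on }E_1\cup\dots\cup E_{k-1}.$$

Then $\sum_k\nu_k(E_k)\le C\lambda^{-(n-\beta)/s}$, where $C$ depends only on $n,s,R$.

*Proof.* Put $\eta=(c_0\lambda)^{1/s}$, and fix one function $h$ for each pair $(k,p)$.

*Step 1: Scales.* Define

$$\rho=\rho(k,p)=\max_{0\le j\le r}\|D^jh(p)\|^{1/(s-j)}\in[\lambda^{1/s},1].$$

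The pair has *level* $i\ge0$ if $2^i\eta\le\rho<2^{i+1}\eta$. Let $c_2=6^{-1/\alpha}$. For $|p'-p|\le c_2\rho$ and $j\le r$, Taylor's formula gives

$$\|D^jh(p')-D^jh(p)\|\le\Big(\sum_{j'\ge1}\frac{c_2^{j'}}{j'!}+c_2^\alpha\Big)\rho^{s-j}\le3c_2^\alpha\rho^{s-j}=\tfrac12\rho^{s-j}.\tag{4}$$

Take nested dyadic grids of half-open cubes, where the cubes of level $i$ have diameter $c_22^i\eta$. We call the cubes of level $0$ *cells*.

Fix $i$ and a cube $Q$ of level $i$. Let $E_k^Q$ consist of those $p\in E_k\cap Q$ for which $(k,p)$ has level $i$. For each such pair, (4) holds throughout $Q$. Suppose that some $E_k^Q$ is nonempty, and let $k^*$ be the last such index.

*Step 2: The sets $E_k$ with $k<k^*$ together meet at most $C2^{i(n-1/s)}$ cells of $Q$.* Take $p\in E^Q_{k^*}$, with its function $h$ and scale $\rho$. Let $j$ attain the maximum that defines $\rho$.

If $j=0$, then (4) gives $|h|\ge\rho^s/2\ge\lambda/2>c_0\lambda$ on $Q$. In this case no earlier set meets $Q$.

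If $j\ge1$, choose a unit vector $v$ with $|\partial_v^jh(p)|=\rho^{s-j}$. By (4), we have $|\partial^j_vh|\ge\rho^{s-j}/2$ and $\|Dh\|\le\frac32\rho^{s-1}$ on $Q$. On every cell of $Q$ that meets an earlier set, it follows that

$$|h|\le\eta^s+\tfrac32\rho^{s-1}\eta\le3\rho^{s-1}\eta .$$

By (3), these cells intersect each line parallel to $v$ in a set of length at most

$$C(\rho^{j-1}\eta)^{1/j}=C\rho\,(\eta/\rho)^{1/j}\le C\rho\,2^{-i/s}.$$

By Fubini's theorem, their total volume is at most $C\rho^n2^{-i/s}$. Dividing by the volume of a cell proves the claim.

*Step 3: Each cell meets $E_k^Q$ for at most $C(1+i)$ indices $k$.* Pick one point in the cell for each such index. Number these points $p^1,\dots,p^H$ in order, and let $h_1,\dots,h_H$ be their functions. Fix a point $p^0$ in the cell, and let $\Psi(p)\in\mathbb R^M$ list the monomials of degree at most $r$ in $(p-p^0)/\eta$. On the cell, its entries are at most $1$ in absolute value.

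Taylor expansion at $p^0$ gives vectors $\mathbf b_k$ with $|h_k-\langle\mathbf b_k,\Psi\rangle|\le\eta^s$ on the cell. By (4), the entries of $\mathbf b_k$ are at most $A\eta^s$ in absolute value, where $A=2^{(i+1)s+1}$. Let $\mathcal V_k$ consist of the $M$ standard basis vectors divided by $A$, together with $\Psi(p^1),\dots,\Psi(p^{k-1})$. Then

$$|\langle\mathbf b_k,\mathbf v\rangle|\le2\eta^s\ \text{ for all }\mathbf v\in\mathcal V_k,\qquad|\langle\mathbf b_k,\Psi(p^k)\rangle|\ge\lambda-\eta^s=4M\eta^s.\tag{5}$$

Let $\Delta_k$ be the largest absolute determinant of $M$ vectors from $\mathcal V_k$. Expand $\Psi(p^k)$ in a basis that attains it. By (5), some coefficient has absolute value at least $2$. Replacing the corresponding basis vector by $\Psi(p^k)$ shows that $\Delta_{k+1}\ge2\Delta_k$. We have $\Delta_1=A^{-M}$, and Hadamard's inequality gives $\Delta_{H+1}\le M^{M/2}$. Hence $H\le M\log_2(A\sqrt M)\le C(1+i)$.

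*Step 4: Summation.* Cover $E_{k^*}^Q$ by $Q$, and cover each earlier $E_k^Q$ by the cells it meets. Since $\lambda\le C\eta$, Steps 2 and 3 bound the total measure of these covers by

$$C(2^i\eta)^\beta+C2^{i(n-1/s)}(1+i)\,\eta^\beta .$$

Only levels with $2^i\eta\le1$ occur, and each has at most $C(2^i\eta)^{-n}$ relevant cubes. Therefore

$$\sum_k\nu_k(E_k)\le C\eta^{\beta-n}\sum_{i\ge0}\Big(2^{-i(n-\beta)}+(1+i)2^{-i/s}\Big)\le C\lambda^{-(n-\beta)/s}.\qquad∎$$

We now apply Lemma 4 to the first $N$ experiments of GoBack, for any $N$ that the algorithm reaches. All points $p_k(t)$ lie in a cube of side $2(BT+1)$. Define

$$E_k(\lambda)=\{p_k(t):w_k(p_k(t))>2B\lambda\},\qquad\lambda_1=\gamma\min\Big\{1,\frac{c_1}{4BT}\Big\},\qquad\lambda_2=\gamma^{s/(s+1)} .$$

Let $\lambda\in[\lambda_1,\lambda_2]$ and $p\in E_k(\lambda)$. There are $z',z''\in\mathcal Z_k$ and a unit vector $v$ such that $h=\langle v,z'-z''\rangle/(2B)$ satisfies $\|h\|_s\le1$ and $|h(p)|\ge\lambda$. Every point visited in an earlier experiment is within $\sigma$ of a data point, so $|h|\le(1+B)\sigma/B$ there. For $\sigma\le c\gamma$, this is at most $c_0\lambda_1$. The sets $E_k(\lambda)$ thus satisfy the hypothesis of Lemma 4.

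First take $\beta=0$ and a point mass in each nonempty $E_k(\lambda_2)$. The number of experiments with $E_k(\lambda_2)\ne\varnothing$ is then at most

$$C\lambda_2^{-n/s}=C\gamma^{-n/(s+1)}.$$

Let $N'$ be the number of remaining experiments. Each of them satisfies

$$c_1\gamma\le I_k=2B\int_0^{\lambda_2}\nu_k(E_k(\lambda))\,d\lambda\le\frac{c_1\gamma}2+2B\int_{\lambda_1}^{\lambda_2}\nu_k(E_k(\lambda))\,d\lambda .$$

By Lemma 3, a constant multiple of the measures $\nu_k$ satisfies the hypothesis of Lemma 4 with $\beta=1$ for all $\lambda\in[\lambda_1,\lambda_2]$. Summing over these experiments gives

$$N'\le\frac C\gamma\int_{\lambda_1}^{\lambda_2}\lambda^{-(n-1)/s}\,d\lambda .$$

For $s<n-1$, this is at most $C\gamma^{-(n-1)/s}$. For $s=n-1$, it is at most $C\gamma^{-1}\log(1/\gamma)$. For $s>n-1$, it is at most $C\gamma^{-1}\lambda_2^{(s+1-n)/s}=C\gamma^{-n/(s+1)}$. Finally, $n/(s+1)\le(n-1)/s$ holds exactly when $s\le n-1$. So GoBack stops within the stated bound, and Theorem 1 and Lemma 2 complete the proof of Theorem 2. ∎

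For Corollary 1, choose one plan for each $a\in\hat{\mathcal A}$. By Lemma 2, it predicts $f(a,x_0)$ to within $\gamma/4$. Any $\hat a$ whose predicted reward is within $\gamma/2$ of the supremum has the stated property. ∎

### C. Extended Proof of Theorem 3 and Proposition 1

We build a system that moves through two walls whose holes are slightly misaligned. A passage exists only if a small drift is hidden between the walls.

**Parameters.** Write $x=(q,y)\in\mathbb R\times\mathbb R^{\ell-1}$. If $s\le n-1$, let $\eta=(20\gamma)^{1/s}$ and $b=1$. Otherwise, let $\eta=b=(20\gamma)^{1/(s+1)}$. In both cases,

$$20\gamma\le\eta\le b\le1,\qquad b\,\eta^s=20\gamma .$$

Let $Y=\eta\mathbb Z^{\ell-1}\cap[0,1]^{\ell-1}$ and $V=\eta\mathbb Z^m\cap[0,1]^m$, where $V$ is a single point if $m=0$. For even $i\ge0$ with $(i+1)b\le1$, let $P_i=(2+ib,\,2+(i+1)b)$. The set $\Omega$ of triples $\omega=(\bar y,\bar u,i)$ with $\bar y\in Y$ and $\bar u\in V$ has size

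$$|\Omega|\ge\frac{\eta^{-(n-1)}}{4b}=\frac14(20\gamma)^{-\kappa}.\tag{6}$$

**Constraint.** Fix a unit vector $e\in\mathbb R^{\ell-1}$. Let $\bar g(x)=\gamma-\operatorname{dist}(x,\mathcal K)$, where

$$\mathcal K=\{q\notin(1,2)\cup(3,4)\}\ \cup\ \big([1,2]\times(Y-4\gamma e)\big)\ \cup\ \big([3,4]\times Y\big).$$

Safe states satisfy

$$\operatorname{dist}(y,Y-4\gamma e)\le\gamma\ \text{ if }q=\tfrac32,\qquad\operatorname{dist}(y,Y)\le\gamma\ \text{ if }q=\tfrac72.\tag{7}$$

No $y$ satisfies both inequalities, since $\eta\ge20\gamma$. Let $x_0=0$, $\mathcal X_{\rm b}=\{q\ge4\}$, and $T=5$.

**Policies.** For $m=0$, there is one policy. For $m\ge1$, the policies are

$$\pi(x;\bar u,i)=\bar u-\min\{\eta/2,\operatorname{dist}(q,P_i)\}\,e_1 ,$$

where $e_1$ is the first basis vector of $\mathbb R^m$. They are 1-Lipschitz. On $P_i$, the input equals $\bar u$. On every other interval $P_{i'}$, it has distance at least $\eta/2$ from $V$.

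**Systems.** Let $\chi\ge0$ be smooth with support in $(0,1)$ and integral $1$. Let $\phi$ be a smooth cutoff that equals $1$ for $|\cdot|\le1/4$ and $0$ for $|\cdot|\ge1/2$. All systems have $\dot q=1$. The system $z^0$ has $\dot y=0$, and $z^\omega$ has

$$\dot y=\chi(q)\,(\bar y-4\gamma e)+\frac{4\gamma}b\,\chi\Big(\frac{q-2}b-i\Big)\,\phi\Big(\frac{y-\bar y}\eta\Big)\,\phi\Big(\frac{u-\bar u}\eta\Big)\,e.\tag{8}$$

The last cutoff is omitted if $m=0$. The second term has amplitude $4\gamma/b=\eta^s/5$ and varies on scales of at least $\eta$. Hence all systems satisfy Assumption 1 with a $B$ that depends only on $\ell,m,s$. Assumption 2 holds with any constant input as the backup controller.

**Lemma 5.** For $z^0$, every safe experiment starts at $q>3/2$, and $\mathcal A_+=\varnothing$. For $z^\omega$, we have $\mathcal A_\gamma\neq\varnothing$.

*Proof.* Under $z^0$, the coordinate $y$ is constant, so the first claim follows from (7). Under $z^\omega$, use the policy $(\bar u,i)$, or the only policy if $m=0$. From $x_0$, the state reaches $(1,\bar y-4\gamma e)$ and passes the first wall. On $P_i$, both cutoffs equal $1$, so $y$ moves to $\bar y$. The state then passes the second wall and ends at $q=5$. It stays in $\mathcal K$ throughout, so its margin is $\gamma$. ∎

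An experiment *probes* $\omega=(\bar y,\bar u,i)$ if its initial state has $|y-\bar y|\le\gamma$ and, in addition,

- it uses the policy $(\bar u,i)$, in the case $m\ge1$;
- its initial state has $q\in P_i$, in the case $m=0$.

One experiment probes at most $J+1$ triples. We show that each triple has to be probed.

**Lemma 6.** Fix the learner's random seed. If the learner succeeds on both $z^0$ and $z^\omega$, then its run on $z^0$ contains an experiment that starts at $3/2<q<3$ and probes $\omega$.

*Proof.* By Lemma 5, the two runs have different outputs. So some experiment of the run on $z^0$ visits a pair $(x,u)$ where $z^\omega\ne z^0$. Consider the first such experiment. The two runs agree before it, so it has the same initial state in both.

This experiment is safe on $z^0$ and therefore starts at $q>3/2$. It must then visit a point where the second term of (8) is nonzero, which requires $q\in P_i$ and $|y-\bar y|<\eta/2$. It later passes $q=7/2$ safely, so (7) gives $|y-\bar y|\le\gamma$.

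If $m\ge1$, the visited point also has $|u-\bar u|<\eta/2$. Only the policy $(\bar u,i)$ produces such an input on $P_i$.

If $m=0$, suppose that the experiment starts at $q\le\inf P_i$. On $z^\omega$, it then stays within $5\gamma\le\eta/4$ of $\bar y$ and is displaced by exactly $4\gamma e$. It reaches $q=7/2$ at a distance between $3\gamma$ and $5\gamma$ from $\bar y$, which violates (7). This contradicts success on $z^\omega$, so the experiment starts in $P_i$. ∎

For each $\omega$, the hypothesis of Lemma 6 holds with probability at least $1-2\delta$. Summing over $\omega$ gives $(J+1)\,\mathbb E[N]\ge(1-2\delta)|\Omega|$ on $z^0$, and (6) yields the first claim of Theorem 3. A learner that starts only at $x_0$ or in $\mathcal X_{\rm b}$ never starts at $3/2<q<3$. By Lemma 6, its success events on $z^0$ and $z^\omega$ are disjoint, which yields the second claim. ∎

**Remark 1.** For $m\ge1$, both claims extend to reward maximization with a known safe policy at $x_0$, as assumed in [3], [4]. Move $x_0$ to $(-1,0)$ and let $T=6$. Replace $\dot q=1$ by a fixed smooth function of $(q,u_1)$ with bounded derivatives that vanishes at $(-1,-1)$ and equals $1$ whenever $q\ge0$ or $u_1\ge-1/2$. Add the policy $u\equiv-e_1$, which holds the system at $x_0$. Give it reward $0$ and all other policies reward $1$. A correct optimizer returns it on $z^0$ and a different policy on $z^\omega$. Safe experiments on $z^0$ that start at $q\le3/2$ now stay in $\{q<0\}$, where all systems agree. The rest of the proof is unchanged.

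*Proof of Proposition 1.* Write $x=(q,y,\zeta)$ with $y\in\mathbb R^{\ell-2}$ and $\zeta=x_\ell$. Let $x_0=0$, $T=4$, and $\mathcal X_{\rm b}=\{q\ge3,\,|\zeta|\le1\}$. The system $z^0$ is

$$\dot q=1,\qquad\dot y=0,\qquad\dot\zeta=(1-\gamma)\chi(q-1)-(2+2\gamma)\chi(q-2).$$

Every experiment that starts at $q\le2$ is unsafe, because $\zeta$ drops by more than $2$.

Let $\eta=(4\gamma)^{1/s}$. For $\bar y\in\eta\mathbb Z^{\ell-2}\cap[0,1]^{\ell-2}$, define $z^{\bar y}$ by adding $\chi(q)\bar y$ to $\dot y$ and $4\gamma\chi(q-2)\phi((y-\bar y)/\eta)$ to $\dot\zeta$. These systems have uniformly bounded Hölder norms. From $x_0$, the coordinate $\zeta$ now rises to $1-\gamma$ and falls to $-(1-\gamma)$, so the margin is $\gamma$.

As in Lemma 6, success on both $z^0$ and $z^{\bar y}$ forces the run on $z^0$ to visit a state where the two systems differ. A safe experiment on $z^0$ has $q>2$ and constant $y$, so it does this for at most one $\bar y$. Summing over the at least $\eta^{-(\ell-2)}$ values of $\bar y$ gives the bound. ∎

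### D. Extended Proof of Theorem 4

All distances in this part are in the 1-norm. We first show that the reachable set spreads along safe paths of initial conditions.

**Lemma 7.** Let $g(a,\cdot)\ge\epsilon+5L_{\rm x}\mu$ on a continuous path in $\mathcal X$ from $x$ to $x'$. If $(a,[x]_\mu)\in\bar R_\epsilon(S_0)$, then $(a,[x']_\mu)\in\bar R_\epsilon(S_0)$.

*Proof.* Choose finitely many points along the path with consecutive distances at most $\mu$. After rounding, consecutive distances are at most $3\mu$, and $g(a,\cdot)\ge\epsilon+4L_{\rm x}\mu$ at each point. Apply (R1) repeatedly. ∎

Next, the seed policy covers a fixed neighborhood of $\Lambda$.

**Lemma 8.** There is a $\rho>0$ such that, for all sufficiently small $\epsilon$ and $\mu$, the state $[x]_\mu$ is covered for every $x\in\mathcal X$ with $\operatorname{dist}(x,\Lambda)\le2\rho$.

*Proof.* Each $y\in\Lambda$ is joined to $x_0$ by a path on which $g(a_0,\cdot)\ge c_y$ for some $c_y>0$. Finitely many of the open balls with centers $y$ and radii $c_y/(2L_{\rm x})$ contain $\Lambda$, and hence its $2\rho$-neighborhood for some $\rho>0$. Let $\epsilon+5L_{\rm x}\mu\le c_y/2$ for these centers. Lemma 7 gives $(a_0,[y]_\mu)\in\bar R_\epsilon(S_0)$. For $x$ in the ball around $y$,

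$$g(a_0,[y]_\mu)\ge c_y-L_{\rm x}\mu\ge\epsilon+c_y/2+3L_{\rm x}\mu\ge\epsilon+L_{\rm x}\big(\|[y]_\mu-[x]_\mu\|_1+\mu\big).$$

By (R1), $[x]_\mu$ is covered. ∎

By stability, there is a $\rho'\in(0,\rho/2]$ such that trajectories of $a$ that start within $2\rho'$ of $\Lambda$ stay within $\rho$ of it. Let $x(t)$ be the trajectory of $a$ from $x_0$, and choose $t^*$ with $\operatorname{dist}(x(t^*),\Lambda)\le\rho'$. Let $\mu\le\min\{\rho',\rho/3\}$, and put $x^*=[x(t^*)]_\mu$.

The state $x^*$ is covered, and its trajectory under $a$ stays within $\rho$ of $\Lambda$. Every state within $2\mu$ of the rounded trajectory is thus within $\rho+3\mu\le2\rho$ of $\Lambda$. By Lemma 8, the rounded trajectory never meets the border, so (R2) gives $(a,x^*)\in\bar R_\epsilon(S_0)$.

Finally, $g(a,x(t))\ge g(a,x_0)$ for all $t$, since the left side is an infimum over a tail of the trajectory. If $\epsilon+5L_{\rm x}\mu\le g(a,x_0)$, then Lemma 7 applies to the trajectory traversed backward from $x(t^*)$ to $x_0$. It gives $(a,x_0)\in\bar R_\epsilon(S_0)$. ∎

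### E. Extended Proof of Proposition 2

Keep the set of all $\bar g'$ with $\|\bar g'\|_s\le1$ that fit the constraint measurements to within $\sigma$. Its width $w_k^g$ is 2-Lipschitz. A plan now includes such a $\bar g'$, which is used to compute its margin. The plan is open if $U_k(0)>\theta$ or if $w^g_k(\xi(t))>\gamma/2$ for some $t$. In the first case, define $\tau'$ by $U_k(\tau')=\theta$. In the second case, let $\tau''$ be the supremum of these times $t$. The experiment starts at $\tau_k$, the larger of the times that are defined.

Since $U_k(\tau_k)\le\theta$, the state stays within $\gamma/2$ of the plan and ends in $\mathcal X_{\rm b}$. If $\tau_k<T$, then $w_k^g(\xi(t))\le\gamma/2$ on $[\tau_k,T]$, so $\bar g(x_k(t))\ge0$. If $\tau_k=T$, the experiment starts in $\mathcal X_{\rm b}$. It is safe in both cases.

At termination, every policy with a plan has true margin at least $\gamma-\gamma/2-\gamma/4>0$. The true pair $(z,\bar g)$ provides a plan for every $a\in\mathcal A_\gamma$. Hence (2) holds.

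Experiments with $U_k(\tau_k)=\theta$ are counted as in part B. Every other experiment starts at a state where $w_k^g\ge\gamma/2-2\sigma>\gamma/4$. Half the difference of two consistent constraints is then at least $\gamma/8$ in absolute value at this state, and at most $2\sigma$ at all earlier initial states. For $\sigma\le c\gamma$, Lemma 4 in $\mathbb R^\ell$ with $\beta=0$ and $\lambda=\gamma/8$ bounds the number of these experiments by $C\gamma^{-\ell/s}$. For $m\ge1$, we have $\ell/s\le(n-1)/s\le\kappa$. ∎
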